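\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\DN}{\mathcal D_N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}

\title{Lower tails at the edge of matrix-valued GUE sums:\\
the scalar model is asymptotically extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_M=A_0\otimes I_M+\sum_{i=1}^nA_i\otimes X_i$, where the $A_i$ are
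Hermitian $N\times N$ matrices and the $X_i$ are independent $M\times M$ GUE
matrices with limiting spectrum $[-2,2]$. Let $\rho(t)$ be the right spectral
edge of $A_0\otimes1+\frac t2\sum_iA_i\otimes s_i$, with $(s_i)$ a free
semicircular family, so that $\rho_+=\rho(2)$ is Lehner's edge. We ask which
coefficients make $\lmax(H_M)$ most likely to fall short of $\rho_+$. For fixed
$0<t<2$ we prove that
\[
 \lim_{M\to\infty}\frac1{M^2}\log\sup_{n,\,N,\,A_0,\ldots,A_n}
 \Prob\{\lmax(H_M)<\rho(t)\}=-\Phi(t),
\]
where $\Phi$ is the lower-tail rate function of a single GUE matrix. The upper
bound persists for $M^{-2/3}\ll2-t\ll1$, where it has the Tracy--Widom constant
$1/12$. We also prove that
\[
 \E\lmax(H_M)\ge\rho_+-6M^{-2/3}\Bigl\|\sum_{i=1}^nA_i^2\Bigr\|_{\op}^{1/2}
\]
for all $n,N,M$, and the exponent $2/3$ is optimal. These results need no
positivity of the coefficients and no relation between the dimensions. The
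proofs apply the dual form of Lehner's formula to Schur complements of $H_M$
under log-concave changes of measure.
\end{abstract}

\section{Introduction}

Large independent GUE matrices are described by a free semicircular family
$s_1,\ldots,s_n$. Voiculescu~\cite{Voi} proved this for traces of polynomials,
and Haagerup and Thorbj\o rnsen~\cite{HT} proved it for norms. The basic object
in the second result is the linear model
\[
 H_M=A_0\otimes I_M+\sum_{i=1}^nA_i\otimes X_i .
\]
Here $A_0,\ldots,A_n\in M_N(\C)$ are Hermitian, and $X_1,\ldots,X_n$ are
independent $M\times M$ GUE matrices whose entries have variance $1/M$. Put
\[
 \eta(C)=\sum_{i=1}^nA_iCA_i,\qquad \sigma=\|\eta(I_N)\|_{\op}^{1/2},\qquad
 F(C)=\Tr\bigl[(C^{1/2}\eta(C)C^{1/2})^{1/2}\bigr]\quad(C\succeq0).
\]
For $t\ge0$, let $\rho(t)$ be the right spectral edge of
$A_0\otimes1+\frac t2\sum_iA_i\otimes s_i$. At $t=2$ this operator is the free
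model of $H_M$. We then write $\rho_+$, $\rho_-$ and $\rho_*$ for its right
edge, left edge and norm.

Collins and Yamagishi~\cite{CY} proved that
$\E\lmax(H_M)\le\rho_++6\sigma\sqrt{nN/M}$ when $M\ge N$ and
$A_1,\ldots,A_n\succeq0$. Their argument passes through the dual form of
Lehner's formula~\cite{Leh}, which holds for all Hermitian coefficients:
\begin{equation}\label{eq:dual}
 \rho(t)=\max_{C\in\DN}\{\Tr(A_0C)+tF(C)\},\qquad
 \DN=\{C\succeq0:\Tr C=1\}.
\end{equation}
This is \cite[Proposition~3.3]{CY}, where the idea is credited to van Handel.
See also Kunisky~\cite{Kun}.

In the resulting expression for $\rho_+$, the semicircular family enters only
through the number $2$, the edge of one GUE matrix. This suggests measuring the
fluctuations of $\lmax(H_M)$ in the variable $t$, and asking whether any
coefficients can do worse than one GUE matrix. Above the edge they can, since
$H_M$ may be a direct sum of arbitrarily many independent GUE matrices. Below the
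edge, the question is about
\[
 q_M(t)=\sup_{n,\,N,\,A_0,\ldots,A_n}\Prob\{\lmax(H_M)<\rho(t)\}.
\]
In this supremum $n$ and $N$ are unrestricted and $M$ is fixed.

The scalar model, with $n=N=1$, $A_0=0$ and $A_1=1$, gives
$q_M(t)\ge\Prob\{\lmax(X_1)<t\}$. For $0\le t\le2$ define
\[
 \kappa_0(t)=\max_{0\le\delta\le1}\delta\bigl(2\sqrt{1-\delta}-t\bigr),
 \qquad \Phi(t)=\int_t^2\kappa_0(x)\,dx .
\]
In terms of $z=(t+\sqrt{t^2+12})/3$,
\[
 \Phi(t)=\log\frac2z-\frac94+\frac2{z^2}+\frac{5z^2}8-\frac{3z^4}{64}.
\]
We have $\Phi(0)=\frac12\log3$, and $\kappa_0(2-\eps)\sim\eps^2/4$ and
$\Phi(2-\eps)\sim\eps^3/12$ as $\eps\downarrow0$. It is known that
\begin{equation}\label{eq:scalar}
 \lim_{M\to\infty}M^{-2}\log\Prob\{\lmax(X_1)<t\}=-\Phi(t),\qquad 0<t<2 .
\end{equation}
The underlying large deviation principle is due to Ben Arous and
Guionnet~\cite{BG}, and the rate was computed by Dean and Majumdar~\cite{DM}. Our
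main result says that no matrix-valued model has a smaller rate.

\begin{theorem}[Main theorem]\label{thm:main}
Let $t_M\in(0,2)$ satisfy $M^{2/3}(2-t_M)\to\infty$. Then
\[
 q_M(t_M)\le\exp\bigl(-(1-o(1))M^2\Phi(t_M)\bigr).
\]
In particular, by \eqref{eq:scalar}, $M^{-2}\log q_M(t)\to-\Phi(t)$ for every
fixed $t\in(0,2)$.
\end{theorem}

We give no rate for the term $o(1)$. The next theorem is fully explicit, at the
cost of a factor two in the exponent near the edge.

\begin{theorem}[Explicit bounds]\label{thm:explicit}
For all $M\ge1$ and $t>0$,
\[
 q_M(t)\le\exp\Bigl(-\frac{M^2}{24}\bigl(2-3M^{-2/3}-t\bigr)_+^3\Bigr).
\]
Moreover, for all $n,N,M$ and all Hermitian coefficients,
\[
 \E\lmax(H_M)\ge\rho_+-\frac{6\sigma}{M^{2/3}},\qquad
 \E\lambda_{\min}(H_M)\le\rho_-+\frac{6\sigma}{M^{2/3}},\qquad
 \E\|H_M\|_{\op}\ge\rho_*-\frac{6\sigma}{M^{2/3}}.
\]
\end{theorem}

In the scalar model, $M^{2/3}(\lmax(X_1)-2)$ converges, together with its mean,
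to the Tracy--Widom law~\cite{RRV,LR}. This law has negative mean and left tail
$\exp(-(1+o(1))x^3/12)$. Hence neither the exponent $2/3$ in
Theorem~\ref{thm:explicit} nor the constant $1/12$ contained in
Theorem~\ref{thm:main} can be improved.

There is also a geometric formulation. If a closed convex subset of $\mathbb R^n$
has larger Gaussian measure than the half-space $\{x_1\le t\}$, then it contains
the centered ball of radius $t$. In the noncommutative analogue, the ball is
replaced by $\frac t2\mathcal W(s)$. Here $\mathcal W(s)$ is the set of images of
$(s_1,\ldots,s_n)$ under unital completely positive maps into matrix algebras.

\begin{corollary}[Matrix convex sets]\label{cor:convex}
Let $\mathcal K$ be a closed matrix convex set of Hermitian $n$-tuples that
contains $0$, and let $t>0$. If $\Prob\{(X_1,\ldots,X_n)\in\mathcal K\}>q_M(t)$
for one value of $M$, then $\frac t2\mathcal W(s)\subset\mathcal K$.
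\end{corollary}

\begin{proof}
Suppose that $Y\in\frac t2\mathcal W(s)$ lies outside $\mathcal K$. The
Effros--Winkler separation theorem~\cite[Theorem~5.4]{EW} gives Hermitian $A_i$
such that $\sum_iA_i\otimes Y_i'\preceq I$ for all $Y'\in\mathcal K$, while
$\lmax(\sum_iA_i\otimes Y_i)>1$. With $A_0=0$ we get $\rho(t)>1$. The event in
the statement is then contained in $\{\lmax(H_M)<\rho(t)\}$, a contradiction.
\end{proof}

For fixed $0<t<2$, Theorem~\ref{thm:main} shows that the threshold $q_M(t)$ has
the same exponential rate as the measure of the half-space $\{X_1\preceq tI\}$.

We now compare these statements with earlier work. For one GUE matrix, a bound of
the form $c\exp(-M^2\eps^3/c)$ is due to Ledoux and Rider~\cite{LR}, and sharp
constants in a moderate deviation range were found in~\cite{BBBK}. For matrix
coefficients, the closest quantitative result that we know is that of Bandeira,
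Cipolloni, Schr\"oder and van Handel~\cite[Corollary~2.3]{BCSvH}. It is two-sided
and covers all Gaussian matrices. For a general $H_M$ it gives an error of order
\[
 \sigma(N/M)^{1/4}(\log NM)^{3/4}
\]
and deviation bounds at speed $M$. On the inner side of the edge,
Theorem~\ref{thm:explicit} replaces this error by $\sigma M^{-2/3}$, for every
$N$, and it replaces the speed $M$ by $M^2$.

For fixed $n$ and $N=e^{o(M)}$, convergence of the norm was proved by Chen,
Garza-Vargas and van Handel~\cite{CGVvH}. Bordenave and Collins~\cite{BC}
obtained lower bounds with operator coefficients for unitary and permutation
models. The recent Fock space estimates of~\cite{BKNPW} bound the norm from
above. Stojnic~\cite{Sto} treats the asymptotic lower bound by Gaussian
comparison, for real coefficients of fixed size. Guionnet, Husson and
Reker~\cite{GHR} prove a large deviation principle at speed $M$ for fixed
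coefficients, which describes deviations above the edge. To our knowledge, the
extremal problem defining $q_M(t)$ has not been considered before.

The proofs bound the logarithmic derivative of the distribution function of
$\lmax(H_M)$. Conditioning on a small largest eigenvalue is a log-concave change
of measure, so it can only decrease covariances. The dual formula, applied to
successive Schur complements, shows that the decrease must be substantial. This
gives Theorem~\ref{thm:explicit}. The weighted summation over minors plays the
role of the tridiagonal trial vectors in~\cite{LR}. For the sharp rate we
integrate by parts in a single column. The resulting identity is related to the
master equation of~\cite{HT} and to the scalar loop equation with a hard
wall~\cite{BEMN}. The main work is to estimate it with no dependence on $n$
or~$N$.

Section~\ref{sec:setup} normalizes the problem and introduces the Schur
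complements. Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}.
Sections~\ref{sec:column} and~\ref{sec:conc} contain the two estimates needed for
Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:fixed} discusses what remains of the extremal property when $M$
is fixed.

\section{Setup and preliminaries}\label{sec:setup}

The letter $c$ denotes a universal positive constant whose value may change. We
write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms. Let
$\gamma$ be the law of $X=(X_1,\ldots,X_n)$. Its density is proportional to
$\exp(-\frac M2\sum_i\Tr X_i^2)$. Under $\gamma$, the variables
$\xi_i=M^{-1}\Tr X_i$ are independent with law $N(0,M^{-2})$.

An operator $W$ on $\C^N\otimes\C^k$ is viewed as a $k\times k$ array of blocks
$W_{ab}\in M_N(\C)$. Its partial trace is $\widehat W=\sum_aW_{aa}$. When $k=M$
we put $\tr_MW=M^{-1}\widehat W$. In products with such operators, a matrix
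$B\in M_N(\C)$ stands for $B\otimes I_k$.

We use the weighted trace AM--GM identity \cite[Lemma~3.2]{CY}. For $C\succeq0$
and $u\ge0$,
\begin{equation}\label{eq:amgm}
 \inf_{Z\succ0}\{\Tr(CZ)+u\Tr(\eta(C)Z^{-1})\}=2\sqrt u\,F(C).
\end{equation}
Scalar choices of $Z$ show that $F\le\sigma$ on $\DN$. Also, $F(C)$ is the trace
norm of the block row with entries $C^{1/2}A_iC^{1/2}$. Pairing that row with a
block column of scalars gives
\begin{equation}\label{eq:weak}
 \sum_{i=1}^n(\Tr A_iC)^2\le F(C)^2 .
\end{equation}

Call a coefficient family \emph{normalized} if $A_0=0$ and $\max_{\DN}F=1$. For
such a family $\rho(t)=t$.

\begin{lemma}[Reduction to normalized families]\label{lem:normal}
For $t>0$, the supremum defining $q_M(t)$ may be restricted to normalized
families.
\end{lemma}

\begin{proof}
Put $\Lambda=\rho(t)I-A_0$, which is positive semidefinite by \eqref{eq:dual}.
Suppose first that $\Lambda v=0$ for some $v\ne0$, and let $\Omega$ be the vacuum
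vector. The positive operator $\Lambda\otimes1-\frac t2\sum_iA_i\otimes s_i$ has
zero expectation in $v\otimes\Omega$, so it annihilates this vector. Thus
$A_iv=0$ for $i\ge1$, and $\rho(t)$ is always an eigenvalue of $H_M$. The event
$\{\lmax(H_M)<\rho(t)\}$ is then empty.

If $\Lambda\succ0$, set $A_i'=\Lambda^{-1/2}A_i\Lambda^{-1/2}$, and let $F'$ be
the associated functional. A maximizer $C$ in \eqref{eq:dual} satisfies
$\Tr(\Lambda C)=tF(C)$. A change of variables in \eqref{eq:amgm} gives
$F'(\Lambda^{1/2}C\Lambda^{1/2})=F(C)$. By homogeneity,
$f=\max_{\DN}F'\ge1/t$. The event equals
$\{\lmax(\sum_if^{-1}A_i'\otimes X_i)<1/f\}$, and the family $(f^{-1}A_i')$ is
normalized.
\end{proof}

Unless stated otherwise, the family is normalized from now on. We write
\[
 L(X)=\sum_{i=1}^nA_i\otimes X_i,\qquad \lambda=\lmax(L(X)),\qquad
 p(t)=\gamma\{\lambda<t\}.
\]
The function $\lambda$ is convex and positively homogeneous. The operator
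$\sum_iA_i\otimes s_i$ has symmetric spectrum, so its norm is $2$. Applying it to
vectors $v\otimes\Omega$, and using \eqref{eq:weak} with $C$ of rank one, we get
\begin{equation}\label{eq:sigma}
 \sigma\le2,\qquad \Bigl\|\sum_ih_iA_i\Bigr\|_{\op}\le|h|\quad(h\in\mathbb R^n).
\end{equation}

\begin{definition}[Admissible law]
A probability measure $\nu=f\gamma$ is \emph{admissible at level $t$} if $f$ is
log-concave, vanishes outside $\{\lambda<t\}$, and is invariant under simultaneous
unitary conjugation of $X_1,\ldots,X_n$.
\end{definition}

We need two classical facts; see~\cite{BL}. Marginals of log-concave functions
are log-concave (Pr\'ekopa). A law with log-concave density relative to a
Gaussian measure satisfies the Poincar\'e inequality of that measure
(Brascamp--Lieb). In particular, its covariance is at most the Gaussian one.

Fix a law $\nu$ that is admissible at level $t$, a matrix $C\succeq0$ with
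$F(C)=1$, and a matrix $D\succ0$. Let $X^{[k]}$ be the tuple of upper left
$k\times k$ corners of $X$. For $1\le k\le M$ set
\[
 K_k=(tI+D)\otimes I_k-L(X^{[k]}),\qquad R_k=K_k^{-1},\qquad
 S_k=\bigl((R_k)_{kk}\bigr)^{-1}.
\]
Under $\nu$ we have $K_k\succeq D\otimes I_k$. By invariance,
$g_k=\E_\nu(R_k)_{jj}$ does not depend on $j\le k$. Define
\[
 a_k=\Tr(\eta(C)g_k),\qquad b_k=\E_\nu\Tr(CS_k),\qquad
 \alpha^2=\Tr(\eta(C)D^{-1}),
\]
and put $a_0=0$. Write the last column of $X_i^{[k]}$ as $(y_i,x_i)$, with
$y_i\in\C^{k-1}$ and $x_i\in\mathbb R$. For $y=(y_1,\ldots,y_n)$, let
$L(y)=\sum_iA_i\otimes y_i$. Block inversion gives
\begin{equation}\label{eq:schur}
 S_k=tI+D-\sum_ix_iA_i-L(y)^*R_{k-1}L(y),\qquad
 (R_k)_{\cdot\,k}=\begin{pmatrix}R_{k-1}L(y)\\ I\end{pmatrix}S_k^{-1}.
\end{equation}
In particular, $S_k\preceq(K_k)_{kk}$. Define an operator $Q$ on
$(\C^{k-1})^n$, depending only on $X^{[k-1]}$, by
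\[
 \ip{y'}{Qy}=\Tr\bigl(C\,L(y')^*R_{k-1}L(y)\bigr).
\]

\begin{lemma}[Schur complement identities]\label{lem:schur}
We have $a_kb_k\ge1$, $a_k\le\alpha^2$, $0\preceq Q\preceq\alpha^2I$, and
\begin{equation}\label{eq:cov}
 \E_\nu[yy^*\mid X^{[k-1]}]\preceq M^{-1}I .
\end{equation}
Moreover, the quantity $d_k=b_k+\frac{k-1}Ma_{k-1}-t\Tr C-\Tr(CD)$ satisfies
\begin{equation}\label{eq:defect}
 d_k=\E_\nu\Bigl[\frac1M\Tr Q-\ip y{Qy}-\sum_ix_i\Tr(CA_i)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:amgm} with $Z=\theta S_k$ and take expectations. This gives
$\theta b_k+a_k/\theta\ge2$ for all $\theta>0$, so $a_kb_k\ge1$. The bound
$R_k\preceq D^{-1}\otimes I$ gives $a_k\le\alpha^2$. Together with the
Cauchy--Schwarz inequality, the same bound for $R_{k-1}$ gives
\[
 0\le\ip y{Qy}\le\Bigl\|\sum_iD^{-1/2}A_iC^{1/2}\otimes y_i\Bigr\|_2^2
 \le\alpha^2|y|^2 .
\]
Given $X^{[k-1]}$, the law of $y$ has log-concave density relative to its law
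under $\gamma$. It is centered, because conjugation by a diagonal sign matrix
sends $y$ to $-y$ and fixes $X^{[k-1]}$. This proves \eqref{eq:cov}. Finally,
$\E_\nu\Tr Q=(k-1)a_{k-1}$, so \eqref{eq:defect} follows from \eqref{eq:schur}.
\end{proof}

\section{The covariance deficit and the explicit bounds}\label{sec:explicit}

Let $\zeta_M$ be the largest eigenvalue of the $M\times M$ Jacobi matrix with
zero diagonal and off-diagonal entries $\sqrt{k/M}$, $1\le k<M$.

\begin{lemma}[The Jacobi edge]\label{lem:jacobi}
We have $2-3M^{-2/3}\le\zeta_M\le2$.
\end{lemma}

\begin{proof}
The upper bound and the case $M=1$ are clear. For $2\le M\le7$, the norm of the
penultimate column gives $\zeta_M\ge\sqrt{2-3/M}$, which suffices. For $M\ge8$,
take $\ell=\lceil3M^{1/3}\rceil$. Use the trial vector whose entry in position
$M+1-j$ is $\sin(\pi j/\ell)$ for $1\le j<\ell$, and whose other entries vanish.
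For $j\le\ell-2$ we have $j/M\le5/8$, and hence $\sqrt{1-j/M}\ge1-5j/(8M)$. The
weights $\sin(\pi j/\ell)\sin(\pi(j+1)/\ell)$ are symmetric about $j=(\ell-1)/2$.
Therefore
\[
 \zeta_M\ge2\cos\frac\pi\ell\,\Bigl(1-\frac{5(\ell-1)}{16M}\Bigr)
 \ge2-\Bigl(\frac{\pi^2}9+\frac{15}8\Bigr)M^{-2/3}\ge2-3M^{-2/3}.\qedhere
\]
\end{proof}

\begin{proposition}[A differential inequality]\label{prop:crude}
For a normalized family and $0<t<\zeta_M$,
\[
 \frac{p'(t)}{p(t)}\ge\frac{M^2}8(\zeta_M-t)^2 .
\]
\end{proposition}

\begin{proof}
The hypothesis forces $M\ge2$. The law $\nu=\gamma(\,\cdot\mid\lambda<t)$ is
admissible. Set
\[
 r=\frac{p'(t)}{M^2p(t)},\qquad m_i=\E_\nu(X_i)_{11},\qquad
 u=\frac{M-1}M\sum_i\bigl(1-M\E_\nu|(X_i)_{12}|^2\bigr).
\]
We first bound $u$ and $m$ in terms of $r$. Since
$\{\lambda<t\}=t\{\lambda<1\}$, the function $p$ is smooth on $(0,\infty)$, and
\[
 \frac{tp'(t)}{p(t)}=nM^2-M\sum_i\E_\nu\Tr X_i^2 .
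\]
The diagonal entries have variance at most $1/M$ under $\nu$. Hence
$tr\ge u-|m|^2$. By \eqref{eq:sigma}, the translate of $\{\lambda<t\}$ by
$(h_iI_M)_i$ lies in $\{\lambda<t+|h|\}$. Comparing Gaussian measures to first
order in $h$ gives $-\ip hm\le r|h|$. We conclude that
\begin{equation}\label{eq:mu}
 |m|\le r,\qquad u\le r(t+r).
\end{equation}

Choose $C\in\DN$ with $F(C)=1$, and let $D\succ0$ be arbitrary. By
\eqref{eq:cov}, the deficit $\Sigma=M^{-1}I-\E_\nu[yy^*\mid X^{[k-1]}]$ is
positive semidefinite. By invariance, $\E_\nu\Tr\Sigma=\frac{k-1}{M-1}u$. In
particular, $u\ge0$. Lemma~\ref{lem:schur} and \eqref{eq:weak} give
\[
 d_k\le\E_\nu\Tr(Q\Sigma)+|m|\le\alpha^2u+r .
\]
In other words,
\[
 b_k+\frac{k-1}Ma_{k-1}\le t+r+\Tr(CD)+u\Tr(\eta(C)D^{-1}),\qquad1\le k\le M.
\]
Multiply by $v_k^2$, where $v$ is the unit Perron vector of the Jacobi matrix,
and sum over $k$. Since $a_kb_k\ge1$, the sum of the left sides is at least
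\[
 \sum_{k=1}^{M-1}\Bigl(v_k^2b_k+v_{k+1}^2\frac kMa_k\Bigr)
 \ge2\sum_{k=1}^{M-1}v_kv_{k+1}\sqrt{\frac kM}=\zeta_M .
\]
Now minimize over $D$, using \eqref{eq:amgm}. With $\eps=\zeta_M-t$, the result
and \eqref{eq:mu} give
\[
 \eps\le r+2\sqrt u\le r+2\sqrt{r(t+r)}.
\]
If $r<\eps^2/8$, then $t+r\le2-\eps/2$. The right side is then smaller than
$\eps^2/8+\eps\sqrt{1-\eps/4}\le\eps$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Integrate Proposition~\ref{prop:crude} and use Lemma~\ref{lem:normal}. This gives
\[
 q_M(t)\le\exp\bigl(-M^2(\zeta_M-t)_+^3/24\bigr),
\]
and Lemma~\ref{lem:jacobi} yields the first assertion.

Now take an arbitrary Hermitian family, and let $C$ maximize \eqref{eq:dual} at
$t=2$. Testing $H_M$ against the state $C\otimes I_M/M$ gives
\begin{equation}\label{eq:trivial}
 \lmax(H_M)\ge\Tr(A_0C)+\sum_i\xi_i\Tr(A_iC).
\end{equation}
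If $F(C)=0$, the right side equals $\rho_+$ by \eqref{eq:weak}. Otherwise put
$Y=(\lmax(H_M)-\Tr(A_0C))/F(C)$. By \eqref{eq:dual}, $\Prob\{Y<t\}\le q_M(t)$ for
$t>0$. By \eqref{eq:trivial} and \eqref{eq:weak}, $Y$ is bounded below by a
centered Gaussian variable of variance at most $M^{-2}$. Thus
\[
 \E Y\ge\zeta_M-\int_0^\infty e^{-M^2x^3/24}\,dx-\frac1{\sqrt{2\pi}\,M}
 \ge2-(3+2.58+0.40)M^{-2/3}.
\]
Since $\rho_+=\Tr(A_0C)+2F(C)$ and $F(C)\le\sigma$, this proves the bound on
$\E\lmax(H_M)$. The left edge follows by considering $-H_M$. The norm bound
follows from the two edge bounds.
\end{proof}

\section{Integration by parts in one column}\label{sec:column}

The bound $\Tr(Q\Sigma)\le\alpha^2\Tr\Sigma$ is too wasteful for the sharp rate.
We replace it by an exact formula for $d_k$, after softening the conditioning.
For $0<t\le2$ put
\[
 \varphi(t)=\E_\gamma(t-\lambda)_+^2,\qquad
 \kappa=\kappa(t)=\frac{\varphi'(t)}{M^2\varphi(t)},\qquad
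 \nu=\frac{(t-\lambda)_+^2}{\varphi(t)}\,\gamma,\qquad w=\frac2{t-\lambda}.
\]
The law $\nu$ is admissible at level $t$, and $\E_\nu w=M^2\kappa$. Let
$\Theta=\|tI-\sum_i\xi_iA_i\|_{\op}$. The diagonal blocks of $K_M$ are positive,
so
\begin{equation}\label{eq:Khat}
 \widehat K_k\preceq\widehat K_M\preceq M(D+\Theta I).
\end{equation}

\begin{lemma}[Moment bounds]\label{lem:moments}
If $\varphi(t)\ge e^{-M^2}$, then $\E_\nu\Theta^2\le c$ and
$\E_\nu[w^2(1+\Theta)]\le cM^4\kappa^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:trivial}, $\E_\gamma(2-\lambda)_+^4\le c$. In particular,
$\varphi(t)\le c\,p(t)^{1/2}$. Let $\mu$ be either $\nu$ or
$\gamma(\,\cdot\mid\lambda<t)$. In both cases
$\|d\mu/d\gamma\|_{L^2(\gamma)}\le ce^{M^2}$.

The variables $\Xi_\pm=\lmax(\pm\sum_i\xi_iA_i)$ have a common mean $e_0$ under
$\gamma$. By \eqref{eq:sigma} they are $1$-Lipschitz functions of $\xi$. Gaussian
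concentration and the Cauchy--Schwarz inequality give
\[
 \E_\mu e^{M^2(e_0-\Xi_+)}\le ce^{2M^2},\qquad
 \E_\mu e^{M^2(\Xi_--e_0)}\le ce^{2M^2}.
\]
Under $\mu$ we have $\sum_i\xi_iA_i=\tr_ML(X)\preceq tI$. Hence $\Xi_+\le2$ and
$\Theta=t+\Xi_-$. The first inequality now gives $e_0\le c$. The second, with
Jensen's inequality, gives $\E_\mu e^\Theta\le c$.

The measure $w^2\nu$ is a multiple of $\gamma(\,\cdot\mid\lambda<t)$, with total
mass $4p/\varphi=2\varphi''/\varphi$. By Pr\'ekopa's theorem $\varphi$ is
log-concave. The mass is therefore at most $2(\varphi'/\varphi)^2=2M^4\kappa^2$.
\end{proof}

\begin{lemma}[A spherical average]\label{lem:sphere}
Let $K\succeq0$ and $W$ act on $\C^N\otimes\C^k$, and let $v$ be uniform on the
unit sphere of $\C^k$. Write $W_v=(I\otimes v)^*W(I\otimes v)$, and define $K_v$
in the same way. Then
\[
 \E\Tr(W_v^*K_vW_v)\le\frac2{k^3}\Bigl[\Tr(W^*\widehat KW)
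 +\Tr(\widehat W^*\widehat K\widehat W)+\Tr(W^*KW)\Bigr].
\]
\end{lemma}

\begin{proof}
Replacing $v$ by a standard complex Gaussian vector multiplies the left side by
$k(k+1)(k+2)$. With $T_{abd}=K^{1/2}(W_{ab}\otimes e_d)$, we have
\[
 \Tr(W_v^*K_vW_v)=\Bigl\|\sum_{a,b,d}\bar v_av_bv_d\,T_{abd}\Bigr\|_2^2 .
\]
Decompose $\bar v_av_bv_d$ orthogonally into its Wick product and the linear part
$\delta_{ab}v_d+\delta_{ad}v_b$. The Wick products contribute
\[
 \sum_{a,b,d}\ip{T_{abd}}{T_{abd}+T_{adb}}
 \le2\sum_{a,b,d}\|T_{abd}\|_2^2=2\Tr(W^*\widehat KW).
\]
The linear part contributes
\[
 \sum_d\Bigl\|\sum_aT_{aad}+\sum_aT_{ada}\Bigr\|_2^2
 \le2\Tr(\widehat W^*\widehat K\widehat W)+2\Tr(W^*KW).\qedhere
\]
\end{proof}

\begin{proposition}[Column estimate]\label{prop:column}
Assume $\varphi(t)\ge e^{-M^2}$ and $M/2\le k\le M$. Let $C\succeq0$ satisfy
$F(C)=1$, let $D\succ0$, and let $Z\in M_N(\C)$ be Hermitian. Put
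\[
 J_k=\E_\nu\|S_k^{-1/2}(S_k-Z)C^{1/2}\|_2^2=b_k-2\Tr(CZ)+\Tr(ZCZg_k).
\]
Then
\[
 d_k\le\frac Mk\,\kappa\alpha
 \Bigl(\sqrt{\Tr(CZD^{-1}Z)}+c\sqrt{(1+\|D^{-1}\|_{\op})J_k}\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the gradient of $\lambda$.}
At almost every $X$, the function $\lambda$ has a gradient $P=(P_1,\ldots,P_n)$
for the Frobenius inner product. The gradient is equivariant under unitary
conjugation. Write a unit top eigenvector of $L(X)$ as an $N\times M$ matrix $V$.
Then $P_i=(V^*A_iV)^\top$, and so
\[
 \Tr\Bigl[\Bigl(\sum_iP_i^2\Bigr)^{1/2}\Bigr]
 =\Tr\bigl[(V^*\eta(VV^*)V)^{1/2}\bigr]=F(VV^*)\le1 .
\]
Let $\Pi=(\sum_iP_i^2)^{1/4}$ and $\Pi_i=P_i\Pi^{-1}$, with the inverse taken on
the range of $\Pi$. We obtain
\begin{equation}\label{eq:factor}
 P_i=\Pi_i\Pi,\qquad \sum_i\|\Pi_i\|_2^2=\|\Pi\|_2^2\le1,\qquad
 \sum_i\|P_i\|_2^2\le1 .
\end{equation}

\emph{Step 2: the identity.}
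Consider the vector field that moves $y$ with velocity $Qy$, moves $x_i$ with
velocity $2\Tr(CA_i)$, and fixes all other independent entries of $X$. Its real
divergence is $2\Tr Q$. The derivative of $\frac M2\sum_i\Tr X_i^2$ along it is
$2M(\ip y{Qy}+\sum_ix_i\Tr(CA_i))$. Write the last column of $P_i^{[k]}$ as
$(y_i',x_i')$. By \eqref{eq:schur}, the derivative of $\lambda$ along the field
is
\[
 2\Rea\ip{y'}{Qy}+2\sum_ix_i'\Tr(CA_i)
 =2\Rea\Tr\bigl(C\,(L(P^{[k]})R_k)_{kk}\,S_k\bigr).
\]
The field is affine in $(y,x)$, and the density of $\nu$ is locally Lipschitz
with Gaussian decay. We may therefore integrate by parts in these variables. By
\eqref{eq:defect}, the result is
\begin{equation}\label{eq:ibp}
 d_k=\frac1M\E_\nu\bigl[w\Rea\Tr\bigl((W_{kk})^*S_kC^{1/2}\bigr)\bigr],
 \qquad W=R_kL(P^{[k]})C^{1/2}.
\end{equation}

\emph{Step 3: pointwise bounds.}
We claim that
\begin{equation}\label{eq:W}
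 \Tr(W^*DW)\le\Tr(W^*K_kW)\le\alpha^2,\qquad \|D^{1/2}\widehat W\|_2\le\alpha .
\end{equation}
Put $U_i=D^{-1/2}A_iC^{1/2}$, so that $\sum_i\|U_i\|_2^2=\alpha^2$. Since
$R_k\preceq D^{-1}\otimes I$, we have
$\Tr(W^*K_kW)\le\|\sum_iU_i\otimes P_i\|_2^2\le\alpha^2$ by \eqref{eq:factor}.
For the second bound, let $U\in M_N(\C)$ satisfy $\|U\|_2=1$. The operator
$D^{1/2}R_kD^{1/2}$ is a contraction, and compression decreases the trace norm.
Hence
\[
 |\Tr(U^*D^{1/2}\widehat W)|\le\Bigl\|\sum_iU_iU^*\otimes P_i\Bigr\|_1
 \le\Bigl\|\sum_iU_i\otimes\Pi_i\Bigr\|_2\,\|U^*\otimes\Pi\|_2\le\alpha .
\]

\emph{Step 4: averaging.}
Write $S_k=Z+(S_k-Z)$ in \eqref{eq:ibp}. Under conjugation by
$\mathrm U(k)\oplus I_{M-k}$, the objects $\nu$, $w$ and $\Theta$ are invariant,
while $W$ and $K_k$ are equivariant. In the term containing $Z$ we may therefore
replace $W_{kk}$ by $\widehat W/k$. By \eqref{eq:W}, that term is at most
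\[
 \frac{\E_\nu w}{Mk}\,\alpha\,\|D^{-1/2}ZC^{1/2}\|_2
 =\frac Mk\,\kappa\alpha\sqrt{\Tr(CZD^{-1}Z)}.
\]
By the Cauchy--Schwarz inequality and $S_k\preceq(K_k)_{kk}$, the other term is
at most
\[
 \frac{\sqrt{J_k}}M
 \Bigl(\E_\nu\bigl[w^2\Tr\bigl((W_{kk})^*(K_k)_{kk}W_{kk}\bigr)\bigr]\Bigr)^{1/2}.
\]
In this expectation we may replace the $k$th basis vector by a uniform unit
vector. By \eqref{eq:Khat}, $\widehat K_k\preceq M(1+\Theta\|D^{-1}\|_{\op})D$.
Lemma~\ref{lem:sphere}, \eqref{eq:W} and Lemma~\ref{lem:moments} bound the
expectation by
\[
 \frac{6M\alpha^2}{k^3}\,\E_\nu\bigl[w^2(1+\Theta\|D^{-1}\|_{\op})\bigr]
 \le cM^2\kappa^2\alpha^2(1+\|D^{-1}\|_{\op}).
\]
Adding the two terms proves the proposition.
\end{proof}

\section{Concentration of partial traces}\label{sec:conc}

At a fixed distance from the edge, we will need $J_M$ to be small. This requires
concentration of $\tr_MR_M$, uniformly in $N$. One application of the Poincar\'e
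inequality does not give it when $N\ge M$. We iterate the inequality, in the
spirit of~\cite{AW}, and use unitary invariance to bound the averaged
derivatives.

\begin{proposition}[Concentration of the resolvent]\label{prop:conc}
For every $\tau>0$ there is a sequence $\eps_M(\tau)\to0$ with the following
property. For every normalized family, every admissible law $\nu$, every
$D\succeq\tau I$ and every $Y\in M_N(\C)$,
\[
 \E_\nu\|(\tr_MR_M-g_M)Y\|_2^2\le\eps_M(\tau)\|Y\|_2^2 .
\]
\end{proposition}

\begin{proof}
Assume $\|Y\|_2=1$. For $\Rea z\ge0$, put $h_z(X)=\tr_M(e^{-zK_M})Y$. We will use
the inequality $\|\tr_M(W)Y\|_2\le M^{-1/2}\|W(Y\otimes I_M)\|_2$.

\emph{Step 1: iterating the Poincar\'e inequality.}
Let $h=h_{\mathrm is}$, with $s$ real and $|s|\le1/4$. For a $j$-linear map
$\Psi$ from Hermitian tuples to $M_N(\C)$, define
$[\Psi]^2=\E\|\Psi(\Gamma^1,\ldots,\Gamma^j)\|_2^2$, where the $\Gamma^l$ are
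independent with law $\gamma$. By Duhamel's formula, the derivative $\nabla^jh$
is $(\mathrm is)^j$ times an average of maps
\begin{equation}\label{eq:word}
 (\Gamma^1,\ldots,\Gamma^j)\longmapsto
 \tr_M\bigl(U_0L(\Gamma^1)U_1\cdots L(\Gamma^j)U_j\bigr)Y,
\end{equation}
with the arguments taken in all orders. Here $U_l=e^{-\mathrm is\theta_lK_M}$, and
$(\theta_0,\ldots,\theta_j)$ ranges over the simplex. The $U_l$ are unitary and
$\E L(\Gamma^l)^2\preceq\sigma^2I$. Hence $[\nabla^jh]\le(|s|\sigma)^j\le2^{-j}$
everywhere. The Poincar\'e inequality, applied to each coordinate of $\nabla^jh$,
gives
\[
 \E_\nu\bigl([\nabla^jh]^2\bigr)\le[\E_\nu\nabla^jh]^2
 +\E_\nu\bigl([\nabla^{j+1}h]^2\bigr),\qquad j\ge0.
\]
It follows that
\begin{equation}\label{eq:series}
 \E_\nu\|h-\E_\nu h\|_2^2\le\sum_{j\ge1}[\E_\nu\nabla^jh]^2 .
\end{equation}

\emph{Step 2: the averaged derivatives.}
Let $\Psi$ be the $\nu$-expectation of \eqref{eq:word}. We claim that
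\begin{equation}\label{eq:Psi}
 [\Psi]^2\le2\,j!\,\sigma^{2j}M^{-2}\qquad\text{if }M\ge2\,j!.
\end{equation}
For $\mathbf i=(i_1,\ldots,i_j)$, define a linear map on $M_M(\C)^{\otimes j}$ by
\[
 \Psi_{\mathbf i}(B_1\otimes\cdots\otimes B_j)
 =\E_\nu\tr_M\bigl(U_0(A_{i_1}\otimes B_1)U_1\cdots(A_{i_j}\otimes B_j)U_j\bigr)Y.
\]
Then $[\Psi]^2=M^{-j}\sum_{\mathbf i}\|\Psi_{\mathbf i}\|_{\mathrm{HS}}^2$. Each
$\Psi_{\mathbf i}$ is invariant under simultaneous unitary conjugation of the
$B_l$. By Schur--Weyl duality, it vanishes on the orthogonal complement of the
permutation operators
\[
 T_\pi=\sum_{x_1,\ldots,x_j=1}^M
 e_{x_1x_{\pi(1)}}\otimes\cdots\otimes e_{x_jx_{\pi(j)}},\qquad\pi\in\mathfrak S_j,
\]
where the $e_{ab}$ are matrix units. The unit vectors $M^{-j/2}T_\pi$ have
pairwise inner products in $[0,1/M]$, so their Gram matrix is at least
$\frac12I$. Thus
\[
 [\Psi]^2\le2M^{-2j}\sum_\pi\sum_{\mathbf i}\|\Psi_{\mathbf i}(T_\pi)\|_2^2 .
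\]
Fix $\pi$ and $x_2,\ldots,x_j$, and carry out the sum over $x_1$ inside $\tr_M$.
If $\pi(1)=1$, this replaces $B_1$ by $I_M$. Otherwise $x_1$ occurs only as the
left index of $B_1$ and as the right index of one later $B_l$. The sum then has
the form
\[
 \sum_{x_1}(I\otimes e_{x_1a})\,W\,(I\otimes e_{bx_1})=W_{ab}\otimes I_M,
\]
where $W=A_{i_1}U_1(A_{i_2}\otimes B_2)\cdots U_{l-1}A_{i_l}$. Note that
$(W_{ab})^*W_{ab}\preceq(W^*W)_{bb}$, and that all factors other than the $A_i$
are contractions. In both cases, the resulting operators $O_{\mathbf i}$ inside
$\tr_M$ satisfy $\sum_{\mathbf i}O_{\mathbf i}^*O_{\mathbf i}\preceq\sigma^{2j}I$.
The triangle inequality over $x_2,\ldots,x_j$ gives
\[
 \Bigl(\sum_{\mathbf i}\|\Psi_{\mathbf i}(T_\pi)\|_2^2\Bigr)^{1/2}
 \le M^{j-1}\sigma^j,
\]
which proves \eqref{eq:Psi}.

The $j$th term of \eqref{eq:series} is always at most $4^{-j}$, and it is at most
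$2\,j!/M^2$ once $M\ge2\,j!$. The sum is therefore bounded by $\beta_M^2$, for a
universal sequence $\beta_M\to0$.

\emph{Step 3: analytic continuation.}
The map $z\mapsto h_z-\E_\nu h_z$ takes values in the unit ball of
$L^2(\nu;M_N(\C))$. It is analytic for $\Rea z>0$ and continuous up to the
imaginary axis. Its norm is at most $\beta_M$ on the segment
$\mathrm i[-\frac14,\frac14]$, and the logarithm of its norm is subharmonic. The
two-constants theorem and the bound $K_M\succeq\tau I$ give
\[
 \|h_x-\E_\nu h_x\|_{L^2(\nu)}
 \le\min\bigl\{e^{-\tau x},\ \beta_M^{(2/\pi)\arctan(1/(4x))}\bigr\},\qquad x>0.
\]
Since $\tr_M(R_M)Y=\int_0^\infty h_x\,dx$, the proposition follows by dominated
convergence.
\end{proof}

\section{The sharp differential inequality and proof of the main theorem}
\label{sec:proof}

We keep the notation $\varphi$, $\kappa$ and $\nu$ of Section~\ref{sec:column}.

\begin{proposition}[Sharp differential inequality]\label{prop:sharp}
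For every $\theta\in(0,1)$ there is $T_\theta>0$ with the following property. For
every $M$ and every normalized family, if $0<t\le2-T_\theta M^{-2/3}$ and
$\varphi(t)\ge e^{-M^2}$, then $\kappa(t)\ge(1-\theta)\kappa_0(t)$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of dimensions $M$, normalized families and levels
$t\in(0,2)$ along which
\[
 M^{2/3}(2-t)\to\infty,\qquad\varphi(t)\ge e^{-M^2},\qquad
 \kappa<(1-\theta)\kappa_0(t).
\]
Then $M\to\infty$ and $\kappa$ is bounded. We may assume that $t\to t_*\in[0,2]$.
We apply Proposition~\ref{prop:column} with $D=\delta Z+\tau I$, choosing $Z$
differently in two cases.

\emph{Case 1: $t_*<2$.}
Fix $\delta\in(0,1)$ and $\tau>0$. Implied constants may depend on these two
numbers. Choose $C\in\DN$ with $F(C)=1$. For any $D\succ0$, operator convexity of
the inverse and Lemma~\ref{lem:moments} give
\[
 g_M^{-1}\preceq\E_\nu S_M\preceq\E_\nu(K_M)_{MM}\preceq D+c_0I,
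\]
with $c_0$ universal. Hence the continuous map $D\mapsto\delta g_M^{-1}+\tau I$
preserves the compact convex set
$\{\tau I\preceq D\preceq\frac{\delta c_0+\tau}{1-\delta}I\}$. By Brouwer's
theorem it has a fixed point. Thus we can arrange that
\[
 Z=g_M^{-1},\qquad D=\delta Z+\tau I,\qquad\|Z\|_{\op}+\|D\|_{\op}=O(1).
\]

We first show that $J_M\to0$. Put $Y=ZC^{1/2}$ and $W=(R_M-g_M\otimes I)Y$, and
note that $\|Y\|_2=O(1)$. We have
$S_M^{-1/2}(S_M-Z)C^{1/2}=-S_M^{1/2}W_{MM}$, so
\[
 J_M\le\E_\nu\Tr\bigl((W_{MM})^*(K_M)_{MM}W_{MM}\bigr).
\]
By unitary invariance, Lemma~\ref{lem:sphere} applies to the right side. By
\eqref{eq:Khat}, we have $\Tr(W^*\widehat K_MW)=O(M^2(1+\Theta))$ and
\[
 \Tr(W^*K_MW)\le2\Tr(Y^*\widehat R_MY)+2\Tr(Y^*g_M\widehat K_Mg_MY)
 =O(M(1+\Theta)).
\]
Also $\widehat W=M(\tr_MR_M-g_M)Y$. Therefore
\[
 J_M\le O(M^{-1})+O(1)\,\E_\nu\bigl[(1+\Theta)\|(\tr_MR_M-g_M)Y\|_2^2\bigr].
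\]
The norm inside this expectation is uniformly bounded. The Cauchy--Schwarz
inequality, Lemma~\ref{lem:moments} and Proposition~\ref{prop:conc} now give
$J_M\to0$.

Next we compare $a_M$ with $a_{M-1}$. By \eqref{eq:cov},
$\E_\nu[L(y)L(y)^*\mid X^{[M-1]}]\preceq\sigma^2M^{-1}I$. Block inversion gives
\[
 0\preceq g_M-g_{M-1}
 =\E_\nu\bigl(R_{M-1}L(y)S_M^{-1}L(y)^*R_{M-1}\bigr)_{11}
 \preceq\frac4{M\tau^3}I .
\]
Since $a_M\le\alpha^2\le4/\tau$, it follows that
$\frac{M-1}Ma_{M-1}=a_M+o(1)$.

Write $a=a_M=\Tr(\eta(C)Z^{-1})$ and $b=\Tr(CZ)$. Then $b_M=b+J_M$, and $ab\ge1$
by \eqref{eq:amgm}. From $D\succeq\delta Z$ we get $\alpha^2\le a/\delta$ and
$\Tr(CZD^{-1}Z)\le b/\delta$. Proposition~\ref{prop:column} with $k=M$ becomes
\[
 (1-\delta)b+a\le t+\tau+\frac\kappa\delta\sqrt{ab}+o(1).
\]
The left side is at least $2\sqrt{1-\delta}\sqrt{ab}$. Dividing by
$\sqrt{ab}\ge1$, we find
\[
 \liminf\kappa\ge\delta\bigl(2\sqrt{1-\delta}-t_*-\tau\bigr).
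\]
Let $\tau\downarrow0$ and optimize over $\delta$. This gives
$\liminf\kappa\ge\kappa_0(t_*)>0$, a contradiction.

\emph{Case 2: $t_*=2$.}
Put $\eps=2-t$, so that $M^{-2/3}\ll\eps\ll1$. The inequality
$2\sqrt{1-\delta}\le2-\delta$ gives $\kappa\le(1-\theta)\eps^2/4$. By continuity
and homogeneity of $F$, there is $C\succ0$ with $F(C)=1$ and $\Tr C\le1+1/M$. Set
\[
 Z=C^{-1/2}\bigl(C^{1/2}\eta(C)C^{1/2}\bigr)^{1/2}C^{-1/2},\qquad
 D=\frac\eps2Z+\eps^{3/2}I .
\]
Then $ZCZ=\eta(C)$ and $\Tr(CZ)=1$. Consequently
\[
 \alpha^2=\Tr(CZD^{-1}Z)\le\frac2\eps,\qquad J_k=a_k+b_k-2 .
\]
Uniformly for $M-M^{1/3}\le k\le M$, Proposition~\ref{prop:column} gives
\begin{equation}\label{eq:rec}
 b_k+\frac{k-1}Ma_{k-1}\le2-\frac{\theta\eps}2+o(\eps)+c\eps^{3/4}\sqrt{J_k}.
\end{equation}
Since $a_k\le\alpha^2\le2/\eps$, the last term is $o(1)(1+\sqrt{b_k})$. Hence
$a_{k-1}\le3$ in this range, once $M$ is large.

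Now restrict to $k\le M-1$, so that both $a_k$ and $a_{k-1}$ lie in $(0,3]$. In
\eqref{eq:rec} we may replace $(k-1)/M$ by $1$, at a cost
$O(M^{-2/3})=o(\eps)$. Substitute $b_k=J_k+2-a_k$, and use
$c\eps^{3/4}\sqrt{J_k}\le\frac12J_k+o(\eps)$. Since $b_k\ge1/a_k$, we also have
$J_k\ge(a_k-1)^2/3$. With $\omega=\sqrt{\theta\eps}$, we obtain
\[
 a_k-a_{k-1}\ge\frac16(a_k-1)^2+\frac{\omega^2}4,\qquad M-M^{1/3}\le k\le M-1 .
\]
Such a sequence is increasing, and at most $1+8/\omega$ of its terms satisfy
$|a_k-1|\le\omega$. For each $j\ge0$, at most $2+12/(2^j\omega)$ terms satisfy
$2^j\omega<|a_k-1|\le2^{j+1}\omega$. Only $O(\log(1/\omega))$ values of $j$
occur. The total number of terms is therefore $O(1/\omega)=o(M^{1/3})$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:normal}, it suffices to bound $p(t_M)$ uniformly over
normalized families. Put $h=M^{-2/3}$ and fix $\theta\in(0,1)$. Markov's
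inequality gives
\[
 p(t_M)\le h^{-2}\varphi(t_M+h).
\]
If $\varphi(t_M+h)<e^{-M^2}$, then $p(t_M)\le e^{-M^2\Phi(t_M)}$ for large $M$,
because $\Phi\le\frac12\log3<1$. Otherwise, since $\varphi$ is increasing,
Proposition~\ref{prop:sharp} applies on the whole interval
$[t_M+h,\,2-T_\theta h]$. Integration gives
\[
 p(t_M)\le h^{-2}\varphi(2)
 \exp\Bigl(-(1-\theta)M^2\bigl[\Phi(t_M+h)-\Phi(2-T_\theta h)\bigr]\Bigr).
\]

We have $\varphi(2)\le ch^2$. On $\{\lambda>0\}$ this follows by integrating the
tail bound of Theorem~\ref{thm:explicit}. On $\{\lambda\le0\}$ it follows from
that bound, the estimate $\E_\gamma(2-\lambda)_+^4\le c$ and the Cauchy--Schwarz
inequality.

Finally, $\kappa_0(t)\asymp(2-t)^2$ and $\Phi(t)\asymp(2-t)^3$ on $[0,2]$. Hence
$M^2\Phi(2-T_\theta h)$ stays bounded, $\Phi(t_M+h)\sim\Phi(t_M)$, and
$M^2\Phi(t_M)\to\infty$. Thus
$\log q_M(t_M)\le-(1-\theta-o(1))M^2\Phi(t_M)$. Since $\theta$ is arbitrary, the
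theorem follows.
\end{proof}

\section{Comparison with the scalar model at fixed $M$}\label{sec:fixed}

Theorem~\ref{thm:main} is asymptotic. When $M\ge N$ there is also an exact
comparison with a single GUE matrix, but it involves the top $N$ eigenvalues. It
uses the fibers of~\cite{CY}, on which the density matrix is fixed.
Stojnic~\cite{Sto} applied Slepian's lemma on such a fiber to replace signed
matrices by their absolute values. Here we pass directly to one coefficient.

\begin{proposition}[Fixed-fiber comparison]\label{prop:slepian}
Let the coefficients be arbitrary Hermitian matrices, let $M\ge N$, and let
$C\in\DN$. Let $f_1\ge\cdots\ge f_N$ be the eigenvalues of
$(C^{1/2}\eta(C)C^{1/2})^{1/2}$, and let $\lambda_1\ge\cdots\ge\lambda_M$ be
those of $X_1$. Then, for all real $x$,
\[
 \Prob\{\lmax(H_M)\le x\}\le
 \Prob\Bigl\{\Tr(A_0C)+\sum_{j=1}^Nf_j\lambda_j\le x\Bigr\}.
\]
\end{proposition}

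\begin{proof}
Put $B_i=C^{1/2}A_iC^{1/2}$ and $B=(\sum_iB_i^2)^{1/2}$. For $N\times M$ matrices
$W$ with $WW^*=I_N$, consider the Gaussian processes
\[
 G_W=\sum_i\Tr(X_i^\top W^*B_iW),\qquad G_W'=\Tr(X_1W^*BW).
\]
The Rayleigh quotients of $H_M$ at the unit vectors $C^{1/2}W$ give
$\lmax(H_M)\ge\Tr(A_0C)+\sup_WG_W$. Also $\sup_WG_W'=\sum_jf_j\lambda_j$.

With $T=\sum_iB_i\otimes\overline{B_i}$, the block matrix
\[
 \begin{pmatrix}B^2\otimes I&T\\T&I\otimes\overline B^{\,2}\end{pmatrix}
\]
is a sum of positive semidefinite matrices. For given diagonal blocks, their
geometric mean is the largest Hermitian off-diagonal block with this
property~\cite{Ando}. Hence $T\preceq B\otimes\overline B$. Writing $O=WV^*$, we
deduce that
\[
 M\,\E[G_WG_V]=\sum_i\Tr(B_iOB_iO^*)\le\Tr(BOBO^*)=M\,\E[G_W'G_V'],
\]
with equality when $W=V$. Slepian's lemma~\cite{Sle} completes the proof.
\end{proof}

The scalar model is not, however, an exact maximizer in the definition of
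$q_M(t)$ for all $M$ and $t$.

\begin{example}[Failure of exact extremality]
Take $M=1$, $A_0=0$, $A_1=\sigma_x/\sqrt2$ and $A_2=\sigma_z/\sqrt2$, where
$\sigma_x,\sigma_z$ are Pauli matrices. This family is normalized, and
$\Prob\{\lmax(H_1)<t\}=1-e^{-t^2}$. At $t=2$ this probability exceeds $0.981$,
whereas $\Prob\{X_1<2\}<0.978$. By continuity, $q_1(t)>\Prob\{X_1<t\}$ also for
$t$ slightly below $2$.
\end{example}

We do not know whether exact extremality holds in expectation, that is, whether
$\E\lmax(H_M)\ge\rho(\E\lmax(X_1))$ for every $M$ and every Hermitian family.

\begin{thebibliography}{99}

\bibitem{AW} R.~Adamczak and P.~Wolff, Concentration inequalities for
non-Lipschitz functions with bounded derivatives of higher order,
\emph{Probab. Theory Related Fields} 162 (2015), 531--586.

\bibitem{Ando} T.~Ando, Concavity of certain maps on positive definite matrices
and applications to Hadamard products, \emph{Linear Algebra Appl.} 26 (1979),
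203--241.

\bibitem{BCSvH} A.~S.~Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel,
Matrix concentration inequalities and free probability II. Two-sided bounds and
applications, \emph{Commun. Amer. Math. Soc.} 6 (2026), 896--946.

\bibitem{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and
R.~Wang, Matrix concentration and equivalent operators on Fock spaces,
arXiv:2610.01982.

\bibitem{BBBK} J.~Baslingker, R.~Basu, S.~Bhattacharjee and M.~Krishnapur,
Optimal tail estimates in $\beta$-ensembles and applications to last passage
percolation, preprint, 2024.

\bibitem{BG} G.~Ben Arous and A.~Guionnet, Large deviations for Wigner's law and
Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108
(1997), 517--542.

\bibitem{BC} C.~Bordenave and B.~Collins, Norm of matrix-valued polynomials in
random unitaries and permutations, arXiv:2304.05714.

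\bibitem{BEMN} G.~Borot, B.~Eynard, S.~N.~Majumdar and C.~Nadal, Large deviations
of the maximal eigenvalue of random matrices, \emph{J. Stat. Mech.} (2011),
P11024.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation,
\emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{CGVvH} C.-F.~Chen, J.~Garza-Vargas and R.~van Handel, A new approach to
strong convergence II. The classical ensembles, arXiv:2412.00593.

\bibitem{CY} B.~Collins and Y.~Yamagishi, A Sudakov--Fernique proof of
Lehner-type edge bounds for matrix-valued GUE sums, arXiv:2606.21137.

\bibitem{DM} D.~S.~Dean and S.~N.~Majumdar, Large deviations of extreme
eigenvalues of random matrices, \emph{Phys. Rev. Lett.} 97 (2006), 160201.

\bibitem{EW} E.~G.~Effros and S.~Winkler, Matrix convexity: operator analogues of
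the bipolar and Hahn--Banach theorems, \emph{J. Funct. Anal.} 144 (1997),
117--152.

\bibitem{GHR} A.~Guionnet, J.~Husson and J.~Reker, LDP for the largest eigenvalue
of Kronecker random matrices, arXiv:2512.15953.

\bibitem{HT} U.~Haagerup and S.~Thorbj\o rnsen, A new application of random
matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group,
\emph{Ann. of Math.} 162 (2005), 711--775.

\bibitem{Kun} D.~Kunisky, Lehner's operator norm formulas, semidefinite
programming, and spiked matrix models, arXiv:2606.14687.

\bibitem{LR} M.~Ledoux and B.~Rider, Small deviations for beta ensembles,
\emph{Electron. J. Probab.} 15 (2010), 1319--1343.

\bibitem{Leh} F.~Lehner, Computing norms of free operators with matrix
coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.

\bibitem{RRV} J.~A.~Ram\'irez, B.~Rider and B.~Vir\'ag, Beta ensembles,
stochastic Airy spectrum, and a diffusion, \emph{J. Amer. Math. Soc.} 24 (2011),
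919--944.

\bibitem{Sle} D.~Slepian, The one-sided barrier problem for Gaussian noise,
\emph{Bell System Tech. J.} 41 (1962), 463--501.

\bibitem{Sto} M.~Stojnic, Proving Lehner's formulas via RDT -- indefinite and
asymmetric scenarios, arXiv:2608.18990.

\bibitem{Voi} D.~Voiculescu, Limit laws for random matrices and free products,
\emph{Invent. Math.} 104 (1991), 201--220.

\end{thebibliography}

\end{document}
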